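# Quantized Radio Map Estimation Without Dithering

Claude

*Autonomous unpublished manuscript*

**Abstract**—Quantized *spectrum cartography* (SC) estimates a radio map from a few bits per sensor and frequency. Its recovery theory requires the sensors to add Gaussian noise (dither) to the logarithm of the received power. This work determines what can be recovered without that noise. For one emitter, the answer depends on the arithmetic of the bin widths. The worst-case error on the sensed spectra is found, up to constants, for every quantizer with at least three levels. It tends to zero if and only if two widths have an irrational ratio, so a quantizer that is uniform in decibels fails at every bit depth. With $Q$ levels and $\delta$-dense log-gains and log-spectra, the best possible error has order $\delta^{(Q-3)/(Q-2)}$. Explicit widths and a shortest-path algorithm attain it. For block-term tensors with random factors and slices of rank at least two, the obstruction disappears. Any quantizer whose bins are narrower than a fixed constant recovers the whole $I\times J\times K$ map from $N$ sensors with mean squared error $\widetilde O((I+J)^2/N^2)$. For fixed $K$, this rate is optimal up to logarithms and is the square of the best rate possible with dither.

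**Index Terms**—Radio map estimation, block-term tensor decomposition, dithering, consistent reconstruction, Diophantine approximation.

## I. Introduction

A radio map records received power over space and frequency. It can be provably recovered from a few sensors if the emitters' spatial fields follow a *block-term tensor decomposition* (BTD) model [2] or a *deep generative model* (DGM) [3]. Timilsina, Shrestha and Fu [1] extended these guarantees to quantized feedback. Their sensors take a logarithm, add Gaussian dither, and apply a common quantizer. Recent SC methods keep the dither [4] or model the rounding error as independent noise [5].

**Challenges.** The constants in the bounds of [1] diverge as the dither variance tends to zero. Noiseless one-bit matrix completion is ill-posed [6], which suggests that some noise is needed. However, the quantizer of [1] has several thresholds, and its logarithm makes the contribution of one emitter additive. The unknown spectrum then shifts the thresholds seen by each unknown gain, and conversely. Can the radio map serve as its own dither?

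**Contributions.** We answer this question in two regimes.

- **One Emitter.** We express the worst-case error through simultaneous rational approximation of the bin widths (Theorems 1 and 2). This identifies the quantizers that permit recovery and the optimal exponent for each number of levels.
- **Rank Two and Higher.** Under a random BTD model, a constant number of levels suffices, whatever their arithmetic. The *mean squared error* (MSE) then decays as $N^{-2}$ (Theorem 3). With dither of fixed variance, no estimator beats $N^{-1}$ (Theorem 4).

Both upper bounds allow modeling error. The paper is theoretical and contains no experiments.

**Notation.** Tensors are underlined, $\circ$ is the outer product, and $[n]=\{1,\dots,n\}$. Logarithms and exponentials act entrywise. We write $\|\cdot\|_\infty$ for the largest absolute entry, $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|_2$ for the operator norm, and $(x)_\pm=\max\{\pm x,0\}$. Positive constants $c,C$ may change between occurrences.

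## II. Background

### A. Problem Setup

The model of [1]–[3] for $R$ emitters is

$$\underline X=\sum_{r=1}^R S_r\circ \mathbf c_r\in\mathbb R^{I\times J\times K},\tag{1}$$

where $S_r$ is a *spatial loss field* and $\mathbf c_r$ is a *power spectral density* (PSD). The BTD model takes $S_r=A_rB_r^\top$, where each factor has $L$ columns.

Let $\underline X^\natural$ be the true map and $\Omega$ the set of sensor locations. For each $k\in[K]$, the sensor at $(i,j)\in\Omega$ reports $\underline Y(i,j,k)=q\in[Q]$ if

$$b_{q-1}<h(\underline X^\natural(i,j,k))+\underline V(i,j,k)\le b_q,\qquad h(x)=\log(x+a).\tag{2}$$

Here $b_0=-\infty$ and $b_Q=\infty$. The dither $\underline V$ has independent $\mathcal N(0,\sigma^2)$ entries, which the fusion center does not know.

### B. Prior Works on Quantized Recovery

*1) With Dither.* For fixed $R,L,K$, the BTD bound of [1] on the MSE has order $\sqrt{(I+J)/N}$, up to logarithms. Sharper analyses of noisy or dithered quantized completion [7]–[9] give the number of parameters divided by the number of samples, which corresponds to $(I+J)/N$ here. Completion from known random thresholds is studied in [10].

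*2) Without Dither.* Treating rounding as bounded noise [11] gives error bounds that stay at or above the scale of the bin width. The work [12] studies completion of the quantized labels, rather than of the real values behind them. The existence of additive representations of ordered categories is studied in [14], and rates for the related problem of ordinal embedding in [15]. We know of no earlier bound that takes the error below the bin width for low-rank entries observed through one fixed, noiseless quantizer.

Three ideas are borrowed. For known linear measurements, consistent reconstruction can square the error rate [13]. Rigidity under two incommensurable periods is classical; see [16]. Comparing the sampled and full averages of a squared error through a spectral gap and a bounded factorization comes from [17].

### C. Challenges: An Ambiguity of Uniform Quantizers

For $R=1$, the log-power at sensor $n$ and frequency $k$ is $u_n+v_k$. Suppose that the thresholds on this scale are multiples of $g$, and let $F(x)=x+\frac{g}{4\pi}\sin(2\pi x/g)$. This function is increasing and commutes with translation by $g$. Hence, for every integer $q$,

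$$u_n+v_k>qg\iff -F(-u_n)+F(v_k)>qg.$$

The two rank-one maps give identical reports, however many sensors and frequencies there are.

## III. Proposed Approach

### A. Sensing and Quantization

We use (2) with $\sigma=0$. Finite thresholds with $e^{b_q}\le a$ carry no information about a positive map and are discarded. Put $\tau_q=\log(e^{b_q}-a)$, with $\tau_0=-\infty$ and $\tau_Q=\infty$. Then

$$\underline Y(i,j,k)=q\iff \tau_{q-1}<\log\underline X^\natural(i,j,k)\le\tau_q .$$

We assume $Q\ge3$. The $d=Q-2$ bounded bins have widths $g_q=\tau_{q+1}-\tau_q$. Write $\mathbf g=(g_1,\dots,g_d)$, with extreme entries $g_{\min}$ and $g_{\max}$.

### B. Consistent Reconstruction

Suppose that some member $\underline X^\circ$ of a model class $\mathcal X$ satisfies $\|\log\underline X^\natural-\log\underline X^\circ\|_\infty\le\nu$, where $\nu\geq0$ is known. We use the following criterion, for which $\underline X^\circ$ is feasible.

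> **Consistent reconstruction.** Find $\widehat{\underline X}\in\mathcal X$ such that every report $\underline Y(i,j,k)=q$ is matched by
> $$e^{\tau_{q-1}-\nu}\le\widehat{\underline X}(i,j,k)\le e^{\tau_q+\nu}.\tag{3}$$

For $\nu=0$, this is maximum likelihood, apart from the treatment of bin endpoints. For one emitter without a spatial prior, (3) is a system of difference constraints in $\hat u_n$ and $-\hat v_k$. The Bellman–Ford algorithm solves it in $O(NK(N+K))$ operations.

### C. Quantization Interval Design

For one emitter we propose the widths

$$g_q=2^{(q-1)/d}g_1,\qquad q\in[d].\tag{4}$$

They differ from one another by less than a factor of two. For a two-bit quantizer, the two bounded bins have ratio $\sqrt2$.

## IV. Recoverability Analysis

### A. Technical Preparations

For integers $\ell\ge1$ and for $0<\eta\le1$, define

$$\theta(\ell)=\max_{q\in[d]}\operatorname{dist}\Big(\frac{\ell g_q}{g_1},\mathbb Z\Big),\qquad 
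\mathsf E(\eta)=\max_{\ell\ge1}\min\Big\{\frac1\ell,\frac{\eta}{\theta(\ell)}\Big\},$$

with $\eta/0=\infty$. The number $\theta(\ell)$ measures how far the widths are from being multiples of $g_1/\ell$.

**Fact 1.** *The following hold.*

1. *$\mathsf E(\eta)\to0$ as $\eta\to0$ if and only if two widths have an irrational ratio.*
2. *Every quantizer has $\mathsf E(\eta)\ge\eta^{(Q-3)/(Q-2)}$.*
3. *The widths (4) give $\mathsf E(\eta)\le C\eta^{(Q-3)/(Q-2)}$, with $C$ depending only on $Q$.*

The proof is in Appendix A.

### B. Recoverability Under the Single-Emitter Model

Let $Z^\natural\in\mathbb R^{N\times K}$ collect the true spectra at the sensors, and fix $H\ge5g_{\max}$. In this subsection, constants depend only on $Q,g_{\min},g_{\max},H$. They do not depend on the arithmetic of the widths.

**Assumption 1.** There are $u_n,v_k$ with $|\log Z^\natural_{nk}-u_n-v_k|\le\nu$. With $v_-=\min_kv_k$ and $v_+=\max_kv_k$, we have $3g_{\max}\le v_+-v_-\le H$. Every open interval of length $\delta$ in $[v_-,v_+]$ contains some $v_k$. Every open interval of length $\delta$ in $[\tau_1-v_+,\tau_{Q-1}-v_-]$ contains some $u_n$.

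The assumption is deterministic. It says that the PSD spans a few bins and that the gains fill the working range of the quantizer. Evenly spread values achieve it with $N,K=O(1/\delta)$.

Call a sensor *active* if it reports at least two different levels. This excludes saturated sensors, whose gains the data bound on one side only.

**Theorem 1.** *Suppose that Assumption 1 holds and that $\eta=\delta+2\nu\le\min\{1,g_{\min}/4\}$. Every solution $\widehat Z_{nk}=e^{\hat u_n+\hat v_k}$ of (3) satisfies*

$$|\log\widehat Z_{nk}-\log Z^\natural_{nk}|\le C\,\mathsf E(\eta)$$

*for every active sensor $n$ and every $k$.*

**Theorem 2.** *There are $c,\eta_0>0$ with the following property. If $\delta>0$ and $\eta=\delta+2\nu\le\eta_0$, there are two instances of Assumption 1, with $N,K=O(1/\delta)$, that give identical reports. At every sensor, their log-powers differ by at least $c\,\mathsf E(\eta)$ on at least one fifth of the frequencies.*

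The proofs are in Appendices B and C. Thus $\mathsf E(\delta+2\nu)$ is the order of the minimax error, in both the maximum norm and the root mean square. By Fact 1, three levels never suffice. For $\nu=0$, the optimal error has order $\delta^{1/2}$ with two bits, $\delta^{5/6}$ with three bits, and $\delta^{13/14}$ with four bits.

**Remark 1.** Under dither, moving one $u_n$ by $s$ changes the law of the reports by a Kullback–Leibler (KL) divergence of at most $Ks^2/(2\sigma^2)$. For fixed $\sigma$ and $K=O(1/\delta)$, the worst-case error is therefore at least of order $\delta^{1/2}$. The undithered design (4) matches this with four levels and beats it with five or more. The cost is that modeling error enters as $\nu^{(Q-3)/(Q-2)}$.

**Remark 2.** These theorems concern the sensed spectra. Theorem 1 remains valid under a BTD or DGM prior, since a prior only removes candidates. A prior can invalidate the lower bound, as the case $R=1$, $L\ge2$ below shows.

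### C. Recoverability Under the BTD Model

Put $P=RL$, $A=[A_1,\dots,A_R]$ and $B=[B_1,\dots,B_R]$.

**Assumption 2.** The tensor $\underline X^\circ$ follows the BTD model with $P\ge2$ and deterministic $\mathbf c_r\in[\beta,1]^K$, where $0<\beta<1$. The rows of $A$ are i.i.d., as are the rows of $B$. Both laws are supported on $[\beta,1]^P$ and have densities between $1/\kappa$ and $\kappa$ there. Each location belongs to $\Omega$ independently with probability $\rho$, and $A,B,\Omega$ are independent.

Here $N=\rho IJ$ is the expected number of sensors. Fix $\alpha\ge P$. Let $\mathcal X$ consist of all tensors with $\|\underline X\|_\infty\le\alpha$ whose frequency slices have rank at most $P$. For suitable $\alpha$, it contains the BTD class of [1]. Constants now depend only on $P,\beta,\kappa,\alpha$.

**Theorem 3.** *There are $w_0,C_0,C>0$ with the following property. Suppose that Assumption 2 holds, that $g_{\max},\nu\le w_0$, and that the thresholds cover the signal range:*

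$$\tau_1+\nu<\log(P\beta^3),\qquad \tau_{Q-1}-\nu>\log P.$$

*If $N\ge C_0(I+J)\log(IJK)$, then with probability at least $1-1/(IJK)$, every solution of (3) satisfies*

$$\frac{\|\widehat{\underline X}-\underline X^\natural\|_{\rm F}^2}{IJK}\le C\left(\frac{g_{\max}(I+J)\log(IJK)}{N}+\nu\right)^2 .$$

The proof is in Appendix D. The bound includes the unsensed locations, and the required number of levels does not grow with $I,J,K$ or $N$.

The difference from rank one is geometric. In logarithmic coordinates, each threshold becomes a level set of $\log\sum_pe^{z_p}$. These sets are points when $P=1$, and points can resonate with a sinusoid. They are curved when $P\ge2$, and curvature damps the resonance.

**Theorem 4.** *Suppose that Assumption 2 holds, $\nu=0$ and $N\ge I+J$. For any thresholds, every estimator based on (2) satisfies*

$$\mathbb E\,\frac{\|\widehat{\underline X}-\underline X^\natural\|_{\rm F}^2}{IJK}\ge
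\begin{cases}c\left(\dfrac{I+J}{QKN}\right)^2,&\sigma=0,\\[2ex] c\min\left\{1,\dfrac{\sigma^2(I+J)}{KN}\right\},&\sigma>0.\end{cases}$$

The proof is in Appendix E. Equal bins over the signal range have $g_{\max}=O(1/Q)$. For fixed $K$, Theorem 3 is therefore optimal in $I,J,N$ and $Q$, up to the squared logarithm. When $\nu=0$ and $N/(I+J)$ is large compared with $(1+K/\sigma^2)\log^2(IJK)$, it beats every estimator that uses dithered reports.

**Remark 3.** Theorem 3 with one slice and $\rho=1$ also applies to the sensor-by-frequency matrix of $R\ge2$ emitters, provided their gain vectors and PSD vectors have densities as in Assumption 2. No spatial prior is then needed. With $n$ sensors, $n$ frequencies and $\nu=0$, a sufficiently fine uniform quantizer gives root mean square error $O(\log n/n)$ for two emitters. The same quantizer is ambiguous for one.

## V. Conclusion

Dither is not necessary for quantized SC. One emitter requires incommensurable bin widths, whose Diophantine properties determine the worst-case error. At higher rank, a fixed quantizer gives a faster rate than Gaussian dither allows.

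Theorem 3 has limitations. It assumes a known slice rank, and its constant $w_0$ is not explicit, so it need not cover two or three bits. Like the guarantees of [1], it concerns exact solutions of a nonconvex problem. We leave coarse quantizers and efficient algorithms at higher rank open.

## Appendix A: Proof of Fact 1 and a Lattice Lemma

Consider the lattice

$$\Lambda=\{(\langle \mathbf m,\mathbf g\rangle/g_1,\eta m_2,\dots,\eta m_d):\mathbf m\in\mathbb Z^d\}.$$

Its dual $\Lambda^*$ has covolume $\eta^{-(d-1)}$. It consists of the vectors with first coordinate $\ell$ and remaining coordinates $(z_q-\ell g_q/g_1)/\eta$, where $\ell,z_2,\dots,z_d\in\mathbb Z$.

Among dual vectors with $\ell\ne0$, the smallest maximum norm is $1/\mathsf E(\eta)$. Nonzero dual vectors with $\ell=0$ have maximum norm at least $1/\eta$. Taking $\ell=1$ in the definition of $\mathsf E$ shows that $\eta\le\mathsf E(\eta)\le1$. Hence

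$$\min_{\mathbf y\in\Lambda^*\setminus\{0\}}\|\mathbf y\|_\infty=1/\mathsf E(\eta).\tag{5}$$

Minkowski's theorem bounds the left side by the $d$th root of the covolume. This proves part 2.

If all ratios $g_q/g_1$ have a common denominator $\ell_0$, then $\mathsf E\ge1/\ell_0$. Otherwise every $\theta(\ell)$ is positive. Each term defining $\mathsf E$ then tends to zero and is at most $1/\ell$, so the maximum tends to zero. This proves part 1.

Part 3 is trivial for $d=1$. For $d\ge2$, the ratios in (4) form a basis, containing 1, of a real number field of degree $d$. Such a basis is badly approximable, meaning that $\theta(\ell)\ge c\ell^{-1/(d-1)}$ for all $\ell$ [18, Ch. II]. Finally,

$$\min\{1/\ell,\ \eta\ell^{1/(d-1)}/c\}\le(\eta/c)^{(d-1)/d}.\qquad∎$$

**Lemma 1.** *There is $C_1$ such that, for every $0<\eta\le 1$ and $|x|\le H+g_{\min}$, some $\mathbf m\in\mathbb Z^d$ satisfies*

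$$|\langle \mathbf m,\mathbf g\rangle-x|\le C_1\mathsf E(\eta),\qquad(2\|\mathbf m\|_1+1)\eta\le C_1\mathsf E(\eta).$$

*Proof.* The covering radius of a lattice in $\mathbb R^d$, times the length of a shortest nonzero dual vector, is at most $d/2$ [19]. By (5), some point of $\Lambda$ lies within $d\mathsf E/2$ of $(x/g_1,0,\dots,0)$. This gives the first bound, and $\eta|m_q|\le d\mathsf E/2$ for $q\ge2$. The first bound also gives $|m_1|\le C(1+\sum_{q\ge2}|m_q|)$. Since $\eta\le\mathsf E$, the second bound follows. ∎

## Appendix B: Proof of Theorem 1

Put $\phi_n=\hat u_n-u_n$ and $\psi_k=\hat v_k-v_k$.

*Step 1: One sensor compares two frequencies.* For $q,q'\in[Q-1]$, we claim that

$$s:=v_{k'}-v_k-(\tau_{q'}-\tau_q)\ge\eta\quad\Longrightarrow\quad\psi_k-\psi_{k'}\le2s.\tag{6}$$

The interval $(\tau_{q'}-v_{k'}+\nu,\ \tau_q-v_k-\nu)$ has length $s-2\nu\ge\delta$ and lies in $[\tau_1-v_+,\tau_{Q-1}-v_-]$. It therefore contains some $u_n$. For this sensor, $\log Z^\natural_{nk'}>\tau_{q'}$ and $\log Z^\natural_{nk}<\tau_q$. By (3),

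$$\hat u_n+\hat v_{k'}\ge\tau_{q'}-\nu,\qquad\hat u_n+\hat v_k\le\tau_q+\nu.$$

Subtracting gives $\psi_k-\psi_{k'}\le s+2\nu\le2s$.

*Step 2: Chains of comparisons.* For $\mathbf m\in\mathbb Z^d$ and $s=v_{k'}-v_k-\langle \mathbf m,\mathbf g\rangle$, we claim that

$$(2\|\mathbf m\|_1+1)\eta\le s\le g_{\min}\quad\Longrightarrow\quad\psi_k-\psi_{k'}\le2s.\tag{7}$$

We use induction on $\|\mathbf m\|_1$. The case $\|\mathbf m\|_1\le1$ follows from (6). Otherwise $5\eta\le g_{\min}$. We can choose $q$ with $m_q\neq0$ so that $x=v_k+\operatorname{sign}(m_q)g_q$ satisfies $[x,x+2\eta]\subseteq[v_-,v_+]$:

- If $\mathbf m$ has no negative entry, then $v_k\le x$ and $x+2\eta\le v_k+\langle \mathbf m,\mathbf g\rangle+s=v_{k'}$.
- If $\mathbf m$ has no positive entry, then $x\ge v_{k'}-s+g_{\min}\ge v_{k'}$ and $x+2\eta\le v_k$.
- If both signs occur, step toward the midpoint of $[v_-,v_+]$. Half of this interval has length at least $g_{\max}+2\eta$.

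Pick $v_{k''}\in(x+\eta,x+2\eta)$ and put $s_1=v_{k''}-x$. By (6), $\psi_k-\psi_{k''}\le2s_1$. Apply the induction hypothesis to $k'',k'$, with $|m_q|$ reduced by one. It gives $\psi_{k''}-\psi_{k'}\le2(s-s_1)$, and adding proves (7).

*Step 3: The PSD error is nearly constant.* Fix $k,k'$. If $3C_1\mathsf E\le g_{\min}$, apply Lemma 1 with $x=v_{k'}-v_k-2C_1\mathsf E$. The resulting $s$ lies in $[C_1\mathsf E,3C_1\mathsf E]$, so (7) gives $\psi_k-\psi_{k'}\le6C_1\mathsf E$.

Otherwise $\mathsf E\ge c$, and a constant bound suffices. Whenever $v_{k'}\ge v_k-3g_1/4$, (6) with $\tau_{q'}-\tau_q=-g_1$ gives $\psi_k-\psi_{k'}\le2(H+g_1)$. Since $\delta\le g_1/4$, any two indices are joined by at most $2H/g_1+1$ such moves.

In both cases, $\max\psi-\min\psi\le C\mathsf E$.

*Step 4: The gains.* Let sensor $n$ be active. Sorting the frequencies by $v_k$, we find $k,k'$ with $|v_k-v_{k'}|\le\delta$ and reports $Y_{nk}\le q<Y_{nk'}$. Both $u_n+v_k$ and $\hat u_n+\hat v_k$ are at most $\tau_q+\nu$. Both $u_n+v_{k'}$ and $\hat u_n+\hat v_{k'}$ are at least $\tau_q-\nu$. Hence

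$$\phi_n+\psi_k\le\eta,\qquad\phi_n+\psi_{k'}\ge-\eta.$$

Step 3 now gives $|\phi_n+\psi_{k''}|\le\eta+C\mathsf E$ for all $k''$. Since $\nu\le\eta\le\mathsf E$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

Modulo $\delta/2$, the thresholds leave an empty arc of length at least $\delta/(2Q)$. Let $u_0$ be its midpoint. Take

$$\{v_k\}=\tfrac\delta2\mathbb Z\cap[0,4g_{\max}],\qquad\{u_n\}=(u_0+\tfrac\delta2\mathbb Z)\cap[\tau_1-6g_{\max},\tau_{Q-1}+2g_{\max}].$$

Then every $\Delta=u_n+v_k-\tau_q$ has $|\Delta|\ge\delta/(4Q)$. The first instance is $Z_{nk}=e^{u_n+v_k}$.

Let $\ell$ attain the maximum defining $\mathsf E=\mathsf E(\eta)$, so that $\ell\le1/\mathsf E$ and $\theta(\ell)\le\eta/\mathsf E$. Put

$$f(x)=c_1\mathsf E\sin(2\pi\ell x/g_1).$$

For a small constant $c_1$, we have $|f|\le g_{\max}/4$, $|f'|\le1/2$, and

$$|f(x+\tau_q-\tau_1)-f(x)|\le2\pi c_1\mathsf E\,d\,\theta(\ell)\le\frac{\eta}{16Q}.$$

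Define $u_n'=u_n-f(\tau_1-u_n)$ and $v_k'=v_k+f(v_k)$. Consecutive values are at most $3\delta/4$ apart, and each value moves by at most $g_{\max}/4$. For small $\eta_0$, both $(u,v)$ and $(u',v')$ therefore meet the range and spacing conditions of Assumption 1.

We have

$$u_n'+v_k'-\tau_q=\Delta+[f(v_k)-f(\tau_q-u_n)]+[f(\tau_q-u_n)-f(\tau_1-u_n)].$$

The first bracket has modulus at most $|\Delta|/2$. Consequently,

$$\operatorname{sign}(\Delta)(u_n'+v_k'-\tau_q)\ge\frac{\delta}{8Q}-\frac{\eta}{16Q}>-\nu.$$

The bin containing $u_n+v_k$ thus contains a point within $\nu$ of $u_n'+v_k'$. Take that point as $\log Z'_{nk}$. The instances $Z$ and $Z'$ give identical reports.

By Fact 1, $\mathsf E/\eta\ge\eta^{-1/d}$, which is large for small $\eta_0$. The period of $f$ lies in $[g_1\mathsf E,g_1]$, so each period contains many $v_k$. Complete periods cover at least three quarters of $[0,4g_{\max}]$. Hence $f(v_k)\ge c_1\mathsf E/2$ for at least one fifth of the frequencies, and $f(v_k)\le-c_1\mathsf E/2$ for another fifth.

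For each $n$, one of these two sets has $|f(v_k)-f(\tau_1-u_n)|\ge c_1\mathsf E/2$ throughout. On it, $|\log Z'_{nk}-\log Z_{nk}|\ge c_1\mathsf E/2-\nu\ge c_1\mathsf E/4$. ∎

## Appendix D: Proof of Theorem 3

The proof uses only entries that lie close to a threshold. Each such entry gives an accurate one-sided constraint. We show that these entries are well spread, and then that well-spread one-sided constraints determine a low-rank matrix.

### A. Entries Near the Thresholds

Fix a frequency and absorb its PSD values into the columns of $A$. The slice of $\underline X^\circ$ is then $Z=AB^\top$. Write the rows of the factors as $\mathbf a_i=e^{\mathbf u_i}$ and $\mathbf b_j=e^{\mathbf v_j}$, and put $\Gamma=\log(1/\beta)$. The vectors $\mathbf u_i$ and $\mathbf v_j$ have densities between $c$ and $C$ on cubes of side $\Gamma$, and $\mathbf u_i+\mathbf v_j\in[-3\Gamma,0]^P$. Moreover,

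$$\log Z_{ij}=\operatorname{lse}(\mathbf u_i+\mathbf v_j)\in\mathcal R:=[\log(P\beta^3),\log P],\qquad \operatorname{lse}(\mathbf z)=\log\sum_pe^{z_p}.$$

Put $w=g_{\max}$ and $\gamma=C_0(I+J)\log(IJK)/N\le1$. Then

$$\gamma\rho\min\{I,J\}\ge C_0\log(IJK).\tag{8}$$

Shift the bounded bins by $+\nu$ and keep those meeting $\mathcal R$. Let $\mu_+$ equal $1/\gamma$ on the lowest fraction $\gamma$ of each, and zero elsewhere. Define $\mu_-$ in the same way, with the shift $-\nu$ and the highest fraction $\gamma$. Each function has average one on each of its bins, and these bins cover $\mathcal R$. Therefore

$$\Big|\int_{\mathcal I}\mu_\pm-|\mathcal I|\Big|\le2w\quad\text{for every interval }\mathcal I\subseteq\mathcal R.\tag{9}$$

Define the weights

$$W^\pm_{ij}=\rho^{-1}\mathbb 1[(i,j)\in\Omega]\,\mu_\pm(\log Z_{ij}).$$

Let $\widehat Z$ be the corresponding slice of a solution of (3), and put $D=\widehat Z-Z$. If $W^+_{ij}>0$, then $\tau_q+\nu<\log Z_{ij}\le\tau_q+\nu+\gamma w$ for some $q$. The true log-power then exceeds $\tau_q$, so $\widehat Z_{ij}\ge Z_{ij}e^{-2\nu-\gamma w}$. Similarly, $W^-_{ij}>0$ implies $\widehat Z_{ij}\le Z_{ij}e^{2\nu+\gamma w}$. With $w_0\le1/3$ and $\zeta=2P(2\nu+\gamma w)$, we obtain

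$$D_{ij}\ge-\zeta\ \text{ if }W^+_{ij}>0,\qquad D_{ij}\le\zeta\ \text{ if }W^-_{ij}>0.\tag{10}$$

### B. A Spectral Gap

The next lemma is the only place where $P\ge2$ is used.

**Lemma 2.** *Let $\mu\in\{\mu_+,\mu_-\}$. Let $T$ be the operator with kernel $\mu(\operatorname{lse}(\mathbf u+\mathbf v))-1$, from $L^2$ of the law of $\mathbf v_j$ to $L^2$ of the law of $\mathbf u_i$. Then $\|T\|_2\le C\sqrt w$, uniformly in $\gamma$.*

*Proof.* Let $m$ be $\mu$ minus the indicator of the union of its bins. Then $\|m\|_{L^1}\le C$. The primitive of $m$ vanishes at the bin endpoints, so it is bounded by $w$ and has $L^1$ norm at most $Cw$. Hence the Fourier transform of $m$ satisfies

$$|\hat m(\omega)|\le C\min\{1,w|\omega|\}\le C\sqrt{w|\omega|}.$$

Use the coordinates $y=\operatorname{lse}(\mathbf z)$ and $x_p=z_p-z_P$ for $p<P$. Their inverse is

$$\mathbf z=(\mathbf x,0)+(y-\varphi(\mathbf x))\mathbf 1,\qquad\varphi(\mathbf x)=\log\Big(1+\sum_{p<P}e^{x_p}\Big),$$

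and the Jacobian has modulus one. On the supports of the two laws, the kernel equals $G(\mathbf u+\mathbf v)$, where $G(\mathbf z)=m(y)\mathbb 1[\|\mathbf x\|_\infty\le3\Gamma]$. The densities are bounded, so Plancherel's theorem gives $\|T\|_2\le C\sup|\widehat G|$. With $\omega=\sum_p\xi_p$,

$$\widehat G(\boldsymbol\xi)=\hat m(\omega)\int_{\|\mathbf x\|_\infty\le3\Gamma}\exp\Big(\mathrm i\omega\varphi(\mathbf x)-\mathrm i\sum_{p<P}\xi_px_p\Big)d\mathbf x.$$

Van der Corput's lemma states that $|\int_{\mathcal I}e^{\mathrm if}|\le8t^{-1/2}$ if $f$ is real and smooth with $|f''|\ge t>0$ on the interval $\mathcal I$ [20, Ch. VIII]. On our box, $\partial^2\varphi/\partial x_1^2\ge c$. Integrating first in $x_1$ bounds the integral by $C|\omega|^{-1/2}$ for $\omega\ne0$. Since $\hat m(0)=0$, we get $|\widehat G|\le C\sqrt w$ everywhere. ∎

**Lemma 3.** *Fix $\lambda\in(0,1)$. For small enough $w_0$ and large enough $C_0$, the following hold with probability at least $1-(IJK)^{-2}$. The constants $c,C$ do not depend on $\lambda$.*

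*(a) The smallest singular values of $A$ and $B$ are at least $c\sqrt I$ and $c\sqrt J$.*

*(b) For every $i$ and every $\boldsymbol\phi\in\mathbb R^P$,*

$$\frac1J\sum_jW^\pm_{ij}\le C,\qquad\frac1J\sum_j\Big[W^+_{ij}\langle\boldsymbol\phi,\mathbf b_j\rangle_-+W^-_{ij}\langle\boldsymbol\phi,\mathbf b_j\rangle_+\Big]\ge c|\boldsymbol\phi|.$$

*The same holds for every column, with $\mathbf a_i$ in place of $\mathbf b_j$.*

*(c) $\|W^\pm-\mathbf 1\mathbf 1^\top\|_2\le\lambda\sqrt{IJ}$.*

*Proof.* (a) The density bounds imply that the second-moment matrices of $\mathbf a_i$ and $\mathbf b_j$ have eigenvalues at least $c$. Apply Hoeffding's inequality to the entries of $A^\top A/I$ and $B^\top B/J$, and use (8).

(b) Condition on $\mathbf u_i$. Along a line $\mathbf v+t\mathbf 1$, the log-power increases at unit speed, and $\langle\boldsymbol\phi,e^{\mathbf v}\rangle$ is multiplied by $e^t$, so it keeps its sign. Fubini's theorem and (9) give $\mathbb E[W^\pm_{ij}\mid\mathbf u_i]\le C$.

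Let $\mathcal V$ be the subcube of side $\Gamma/2$ at the lowest corner of the cube of $\mathbf v_j$. Its translates by $t\mathbf 1$, for $0\le t\le\Gamma/2$, stay in the cube. Average over these translates and use (9) with $w\le\Gamma/8$. The summand of the second sum then has conditional mean at least

$$c\int_{\mathcal V}|\langle\boldsymbol\phi,e^{\mathbf v}\rangle|\,d\mathbf v\ge c|\boldsymbol\phi|.$$

The last inequality holds because the integral is a norm in $\boldsymbol\phi$.

For a unit vector $\boldsymbol\phi$, the summands of either sum are conditionally independent and lie in $[0,C/(\gamma\rho)]$. By Chernoff's inequality, each bound fails with probability at most $e^{-c\gamma\rho J}$. When the first bound holds, the second average is $C$-Lipschitz in $\boldsymbol\phi$. A net of constant size on the unit sphere therefore suffices. Take a union bound over the net and the rows, using (8). The columns are symmetric.

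(c) We use [21, Lemma 1], rescaled, with $t=2$. It says the following. If $y_1,\dots,y_n$ are i.i.d. in a separable Hilbert space, $|y_1|^2\le M$, and $\|\mathbb E\,y_1\otimes y_1\|_2\le s$, then

$$\mathbb P\Big(\Big\|\sum_i y_i\otimes y_i\Big\|_2>3ns\Big)\le4n^2e^{-ns/(8M)}.\tag{11}$$

Fix a sign and omit it from the notation. Choose $w_0$ so that $\|T\|_2\le\lambda_1:=\lambda/4$. The functions $f_j=\mu(\operatorname{lse}(\cdot+\mathbf v_j))-1$ are i.i.d. in $L^2$ of the law of $\mathbf u_i$, with second moment $TT^*$. Since $\mu^2=\mu/\gamma$, the mean bound in (b) shows that their squared norms are at most $C/\gamma$. By (11), their Gram matrix has norm at most $3J\lambda_1^2$, except with probability $4J^2e^{-c\lambda^2\gamma J}$.

Condition on such $\mathbf v_1,\dots,\mathbf v_J$. The rows of $W-\mathbf 1\mathbf 1^\top$ are then i.i.d. Their second-moment matrix is this Gram matrix plus a diagonal matrix with entries in $[0,C/(\gamma\rho)]$. By (8), its norm is at most $4J\lambda_1^2$.

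On the event in (b), every row has squared norm at most $CJ/(\gamma\rho)$. Replace each row that violates this bound by zero. This preserves independence and can only decrease the second moment. By (11), the resulting matrix has squared norm at most $12IJ\lambda_1^2\le\lambda^2IJ$, except with probability $4I^2e^{-c\lambda^2\gamma\rho I}$. A large $C_0$ makes the total failure probability at most $(IJK)^{-2}$. ∎

### C. Recovery From One-Sided Constraints

**Lemma 4.** *Suppose that (a)–(c) and (10) hold, that $\operatorname{rank}\widehat Z\le P$, and that $\|\widehat Z\|_\infty\le\alpha$. If $\lambda$ and $\zeta$ are below a small constant, then $\varepsilon:=\|D\|_{\rm F}/\sqrt{IJ}\le C\zeta$.*

*Proof.* Write $\operatorname{av}$ for the average over $(i,j)$. Products inside $\operatorname{av}$ are entrywise.

*Step 1: A quadratic inequality.* Let $F_{ij}=\langle\mathbf x_i,\mathbf y_j\rangle$, where $|\mathbf x_i||\mathbf y_j|\le M$ for all $i,j$. By (c) and the Cauchy–Schwarz inequality,

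$$|\operatorname{av}(W^\pm F)-\operatorname{av}F|\le\lambda M.$$

Since $F_{ij}^2=\langle\mathbf x_i^{\otimes2},\mathbf y_j^{\otimes2}\rangle$, the same holds for $F^2$ with $M^2$ in place of $M$.

Suppose that $|D_{ij}-F_{ij}|\le e_i+e_j'$ with $e_i,e_j'\ge0$, and put $\bar e=|\mathbf e|/\sqrt I+|\mathbf e'|/\sqrt J$. Where $W^\pm_{ij}>0$, (10) gives

$$(\pm F_{ij}+\zeta+e_i+e_j')(M\mp F_{ij})\ge0,$$

and hence

$$F_{ij}^2\le\pm MF_{ij}+2M(\zeta+e_i+e_j').$$

Multiply by $W^\pm_{ij}$, average, and add the two inequalities. The terms linear in $F$ cancel up to $2\lambda M^2$, and (b) controls the last term. This gives

$$2\operatorname{av}F^2\le4\lambda M^2+CM(\zeta+\bar e).$$

Therefore

$$\varepsilon^2\le4\lambda M^2+CM(\zeta+\bar e)+2\bar e^2.\tag{12}$$

*Step 2: A rough bound.* The matrix $D$ has rank at most $2P$ and entries bounded by $2\alpha$. Among its rows, choose a basis of the row space with maximal volume. By Cramer's rule, every row has coefficients of modulus at most one in this basis. So $F=D$ is admissible with $M=4P\alpha$ and $\bar e=0$. By (12), $\varepsilon^2\le C(\lambda+\zeta)$.

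*Step 3: Aligning the factors.* Put

$$\Phi=DB(B^\top B)^{-1},\qquad\widehat A=A+\Phi=\widehat ZB(B^\top B)^{-1}.$$

By (a), the rows of $\Phi$ satisfy $|\boldsymbol\phi_i|\le C$, and $\|\Phi\|_{\rm F}\le C\varepsilon\sqrt I$. By Step 2, the smallest singular value of $\widehat A$ is then at least $c\sqrt I$. Its $P$ columns lie in the column space of $\widehat Z$, so they span it.

We may thus write $\widehat Z=\widehat A\widehat B^\top$ with $\widehat B=B+\Psi$. From $\widehat A\Psi^\top=D-\Phi B^\top$, we get $|\boldsymbol\psi_j|\le C$ and $\|\Psi\|_{\rm F}\le C\varepsilon\sqrt J$. Moreover,

$$D_{ij}=\langle\boldsymbol\phi_i,\mathbf b_j\rangle+\langle\hat{\mathbf a}_i,\boldsymbol\psi_j\rangle=\langle\boldsymbol\phi_i,\hat{\mathbf b}_j\rangle+\langle\mathbf a_i,\boldsymbol\psi_j\rangle.\tag{13}$$

*Step 4: The error is spread over the rows and columns.* By (10) and (13), $\langle\boldsymbol\phi_i,\mathbf b_j\rangle_\mp\le\zeta+C|\boldsymbol\psi_j|$ wherever $W^\pm_{ij}>0$. Part (b) then gives

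$$|\boldsymbol\phi_i|\le C\zeta+\frac CJ\sum_j(W^+_{ij}+W^-_{ij})|\boldsymbol\psi_j|\le r+e_i,$$

where

$$r=C(\zeta+\varepsilon),\qquad e_i=\frac CJ\Big|\sum_j(W^+_{ij}+W^-_{ij}-2)|\boldsymbol\psi_j|\Big|.$$

By (c), $|\mathbf e|\le C\lambda\varepsilon\sqrt I$. The second form of (13) similarly gives $|\boldsymbol\psi_j|\le r+e_j'$ with $|\mathbf e'|\le C\lambda\varepsilon\sqrt J$.

Let $\boldsymbol\phi_i^0$ and $\boldsymbol\psi_j^0$ be the projections of $\boldsymbol\phi_i$ and $\boldsymbol\psi_j$ onto the ball of radius $r$ about the origin. In Step 1, take

$$\mathbf x_i=(\boldsymbol\phi_i^0,\ r\hat{\mathbf a}_i),\qquad\mathbf y_j=(\mathbf b_j,\ \boldsymbol\psi_j^0/r).$$

Then $M\le Cr$ and $|D_{ij}-F_{ij}|\le C(e_i+e_j')$. Now (12) gives

$$\varepsilon^2\le C\lambda(\zeta+\varepsilon)^2+C\zeta(\zeta+\varepsilon).$$

If $\varepsilon\ge\zeta$ and $\lambda\le1/(8C)$, this implies $\varepsilon\le4C\zeta$. ∎

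To finish, fix $\lambda$ as required by Lemma 4. Then fix $w_0$ and $C_0$ as required by Lemma 3, decreasing $w_0$ so that $\zeta$ is small enough. A union bound over the $K$ slices gives

$$\|\widehat{\underline X}-\underline X^\circ\|_{\rm F}\le C(\gamma w+\nu)\sqrt{IJK}$$

with the stated probability. Since $\|\underline X^\natural-\underline X^\circ\|_\infty\le2P\nu$, Theorem 3 follows. ∎

## Appendix E: Proof of Theorem 4

By symmetry, assume $J\le I$. Then $1\le\rho J\le2N/(I+J)$.

Fix $i$, and reveal to the estimator $\Omega$, $B$, the PSDs, and every entry of $A$ except $t=A(i,1)$. The conditional density of $t$ lies between $c$ and $C$ on $[\beta,1]$. Only the slab $\underline X^\natural(i,:,:)$ depends on $t$. Its entries are affine in $t$, with slopes at least $\beta^2$. Projecting the estimated slab onto this line gives an estimate $\hat t$, and the MSE on the slab is at least $\beta^4(\hat t-t)^2$. Let $n_i$ be the number of sensors in row $i$, so that $\mathbb E n_i=\rho J$.

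*Without dither.* Each report is monotone in $t$. Hence the data, and $\hat t$, take at most $n=QKn_i+1$ values. (For a randomized estimator, condition on its randomness.) The probability that $t$ lies within $s$ of one of these values is at most $2Cns$. Taking $s=1/(4Cn)$ shows that the conditional risk is at least $c/n^2$. Jensen's inequality gives

$$\mathbb E(\hat t-t)^2\ge c/(QK\rho J+1)^2.$$

*With dither.* Every entry satisfies $|\partial_th(\underline X^\natural(i,j,k))|\le1/t\le1/\beta$. Even before quantization, the laws of the observations at $t$ and $t+s$ therefore have KL divergence at most $Kn_is^2/(2\beta^2\sigma^2)$.

With probability at least $1/2$, we have $n_i\le2\rho J$. On this event, take $s=c\min\{1,\sigma/\sqrt{K\rho J}\}$, with $c$ so small that $s\le(1-\beta)/2$ and the divergence is at most $1/2$. By Pinsker's inequality and the two-point testing bound, the risks at $t$ and $t+s$ sum to at least $s^2/8$. Integrating over $t\in[\beta,1-s]$ and using the lower bound on the density gives $\mathbb E(\hat t-t)^2\ge cs^2$.

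Averaging over $i$ proves both bounds. ∎
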